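# Exponents of Separable Lyapunov–Krasovskii Functionals in Contraction Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe and Kawano certify contraction of time-delay systems by differential Lyapunov–Krasovskii functionals with any exponent $p\ge1$, and compute them with $p=2$. We study the role of the exponent for systems with one delay whose Jacobians lie in a compact convex set. We consider separable functionals $v(\delta\phi(0))+\int w(\delta\phi(\theta))\,d\theta$, where $v$ and $w$ are homogeneous of degree $p$ and independent of time, trajectory and delay. For each $p>1$, we construct a planar system with a small parameter $\varepsilon$. The exponent $p$ certifies every delayed gain in $[0,1)$, whereas the range certified by an exponent $q$ has length of exact order $\varepsilon^{|1/p-1/q|}$. For long delays, the bound for $q=2$ extends to all continuous quadratic forms in $\delta\phi$. We then prove that some exponent works if and only if the relaxed variational system is robustly stable under delays that reorder the past without repeating it. A set of exponents covers all such systems if and only if it is dense in $[1,\infty)$.

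## I. Introduction

Transmission delays are seldom known accurately, so stability certificates that hold for every delay are of particular value. The classical one, due to Krasovskii, adds a function of the present state to the integral of a second function over the past [2], [3]. Contraction analysis [4], [5] applies such certificates to the variational system, in order to show that all trajectories approach each other.

Watanabe and Kawano [1] developed this approach for functional differential equations. Their differential Lyapunov–Krasovskii functionals are bounded by $p$-th powers of norms, with $p\ge1$ arbitrary. To obtain linear matrix inequalities (LMIs), they enclose the Jacobians in a polytope and use a quadratic functional that does not depend on the trajectory.

Without delay, the exponent is immaterial, since a power of a Lyapunov function is again a Lyapunov function. A power of Krasovskii's functional, however, no longer has Krasovskii's form. In this paper, we ask how much is lost by fixing the exponent, and how far one gets by leaving it free.

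#### Literature Review

Converse theorems such as [6] produce functionals with no prescribed form. For linear time-invariant systems, sufficiently rich quadratic functionals are necessary and sufficient, both for a given delay [7] and for strong delay-independent stability [8]. For delay-free switched systems, quadratic functions are insufficient [9], and so are polynomials of bounded degree [10]. These last two obstructions concern the shape of the level sets. Our lower bound for separable functionals allows every shape.

Functionals built from higher powers were used for switched delay systems in [11], and $L_p$ gains for positive delay systems in [12]. Krasovskii and Razumikhin estimates for homogeneous systems were compared in [13]. We know of no earlier example that forces the exponent to lie near a prescribed number.

The closest converse results come from robust control. Krasovskii's quadratic test is a scaled small-gain condition [14]. Conditions of this type are necessary for robustness against structured time-varying operators that are bounded on $\ell_2$ [15] or on $\ell_p$ [16]. There, the exponent is part of the definition of the uncertainty. The delays considered here are nonexpansive on every $L_p$, so the exponent has to be extracted from the system.

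Our converse proof borrows the alternative between self-sustaining processes and prices from von Neumann's growth model [17], and the fixed-point construction of eigenvectors in cones from [18]. The whole scale of $\ell_p$ norms appears in a similar way in catalytic majorization [19].

#### Contribution

All results concern one delay, Jacobians in a compact convex set, and certificates that do not depend on the trajectory.

- For every $p>1$, we give a planar system on which replacing $p$ by $q$ in a separable functional shrinks the certified gain by a factor of exact order $\varepsilon^{|1/p-1/q|}$. Homogeneous Razumikhin functions obey the upper bound for $q=\infty$.
- For long delays, the upper bound for $q=2$ holds for every continuous quadratic form, even a delay-dependent one. Hence the matrix inequalities of [1], used as a stability test, are conservative by an unbounded factor in dimension two.
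- We characterize the Jacobian sets that admit a separable functional of some exponent, by robust stability under reordering delays. For a single linear system, we show that quadratic $v$ and $w$ suffice.

#### Organization

Section II introduces the systems and the functionals. Section III states the lower bounds, and Section IV the converse theorem. Section V gives a numerical instance, and Section VI concludes. The theorems are proved in the Appendix.

#### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\|\cdot\|_C$ for the supremum norm, and $\mathbf e_1$ for the first unit vector. The space $W$ consists of the absolutely continuous functions on $[-r,0]$ with square integrable derivative, with its usual norm.

A function $v$ is *homogeneous of degree $p$* if $v(s\xi)=s^pv(\xi)$ for all $s>0$. We set
$$D^+v(\xi;d):=\limsup_{h\to0^+}\frac{v(\xi+hd)-v(\xi)}{h}.$$
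The convex envelope of $v\ge0$ is $\check v(\xi):=\inf\sum_j\mu_jv(\xi_j)$, where the infimum is over the finite convex combinations $\xi=\sum_j\mu_j\xi_j$. By Carathéodory's theorem, $n+1$ terms suffice in $\mathbb R^n$.

## II. Preliminaries

### A. Systems and Their Relaxation

Consider
$$\dot x(t)=f\bigl(t,x(t),x(t-\tau(t))\bigr),\qquad 0<\tau(t)\le r. \tag{1}$$
Until Section IV, the delay is constant and equal to $r$.

**Standing Assumption II.1.** The map $f(t,x,z)$ and its partial derivatives in $x,z\in\mathbb R^n$ are continuous. The pair $(\partial f/\partial x,\partial f/\partial z)$ takes its values in a nonempty compact convex set $\mathcal P$. ◁

In [1, Sec. IV], $\mathcal P$ is a product of two polytopes. The variational system of (1) has the form
$$\dot\xi(t)=A(t)\xi(t)+B(t)\xi(t-\tau(t)) \tag{2}$$
with $(A(t),B(t))\in\mathcal P$. By convexity of $\mathcal P$, the difference of two solutions of (1) also satisfies such an equation. The *relaxed variational system* is (2) with arbitrary measurable coefficients in $\mathcal P$.

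System (1) is *uniformly incrementally exponentially stable* if there are $K,\lambda>0$ such that any two solutions satisfy
$$|x(t)-x'(t)|\le Ke^{-\lambda(t-t_0)}\|x_{t_0}-x'_{t_0}\|_C,\qquad t\ge t_0 .$$

### B. Separable Functionals

**Definition II.2.** An exponent $p\in[1,\infty)$ is *admissible* for $\mathcal P$ if there are a locally Lipschitz positive definite function $v$ and a continuous function $w\ge0$, both homogeneous of degree $p$, and a number $k>0$ such that
$$D^+v(\xi;A\xi+B\zeta)+w(\xi)-w(\zeta)\le-k|\xi|^p \tag{3}$$
for all $(A,B)\in\mathcal P$ and $\xi,\zeta\in\mathbb R^n$. ◁

Under (3), the *separable functional*
$$V_D(\delta\phi)=v(\delta\phi(0))+\int_{-r}^0w(\delta\phi(\theta))\,d\theta$$
is, for every $r$, a differential Lyapunov–Krasovskii functional in the sense of [1, Def. III.5]. After adding $\frac k2|\cdot|^p$ to $w$, we may assume that $w$ is positive definite and that
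$$D^+v(\xi;A\xi+B\zeta)+w(\xi)-w(\zeta)\le-\tfrac k2\bigl(|\xi|^p+|\zeta|^p\bigr). \tag{4}$$

A *homogeneous Razumikhin function* is a Lipschitz positive definite function $N$, homogeneous of degree one, for which there are $\rho>1$ and $c>0$ such that
$$N(\zeta)\le\rho N(\xi)\ \Longrightarrow\ D^+N(\xi;A\xi+B\zeta)\le-cN(\xi) \tag{5}$$
for all $(A,B)\in\mathcal P$. Other degrees reduce to degree one by taking a root. Such functions correspond to large exponents.

**Lemma II.3.** If a homogeneous Razumikhin function exists, then all sufficiently large $p$ are admissible.

*Proof.* Take $v=w=N^p$ with $p>1$. It suffices to show that
$$pN(\xi)^{p-1}D^+N(\xi;A\xi+B\zeta)+2N(\xi)^p\le N(\zeta)^p .$$
If $N(\zeta)\le\rho N(\xi)$, this holds once $pc\ge2$. Otherwise $D^+N\le CN(\zeta)$ for a constant $C$, and it holds once $pC\rho^{1-p}+2\rho^{-p}\le1$. ∎

The next lemma shows, in particular, that $v$ can always be taken convex.

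**Lemma II.4.** Let $v,w\ge0$ be homogeneous of degree $p\ge1$. Let $w$ be continuous, and let $k_1|\xi|^p\le v(\xi)\le k_2|\xi|^p$ with $k_1>0$. Suppose that, for some $k>0$,
$$v(\xi(T))+\int_0^T\bigl(w(\xi)+k|\xi|^p\bigr)dt\le v(\xi(0))+Tw(\zeta) \tag{6}$$
for all rational $T>0$ and all solutions of $\dot\xi=A\xi+B\zeta$ with constant $\zeta$ and constant $(A,B)\in\mathcal P$. Then $\check v$ and $\check w$ satisfy Definition II.2.

*Proof.* Take convex combinations $\xi(0)=\sum_i\lambda_i\xi_i$ and $\zeta=\sum_j\mu_j\zeta_j$. Then $\xi(t)=\sum_{i,j}\lambda_i\mu_j\xi_{ij}(t)$, where $\xi_{ij}$ starts at $\xi_i$ and has input $\zeta_j$. Average (6) over $i,j$, apply Jensen's inequality on the left, and take infima on the right. This gives (6) for $\check v,\check w$.

The envelopes are homogeneous and convex, hence locally Lipschitz and directionally differentiable. Also $\check v\ge k_1|\cdot|^p$. Dividing by $T$ and letting $T\to0$ gives (3). ∎

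## III. Lower Bounds for a Fixed Exponent

### A. Separable Functionals

Let $1<p<\infty$, $0<\varepsilon\le1$ and $\kappa\ge0$. Consider
$$\begin{aligned}\dot x_1&=-2x_1+\varepsilon^{1/p}x_2+\tanh(x_2-x_1)+\kappa\,x_1(t-r),\\ \dot x_2&=\varepsilon^{1-1/p}x_1-\varepsilon x_2+\tanh(x_1-x_2).\end{aligned} \tag{7}$$
The closure of its set of Jacobians is the segment $\mathcal P=\{(A_g,B):0\le g\le1\}$, where
$$A_g=\begin{bmatrix}-2-g&\varepsilon^{1/p}+g\\ \varepsilon^{1-1/p}+g&-\varepsilon-g\end{bmatrix},\qquad B=\begin{bmatrix}\kappa&0\\0&0\end{bmatrix}.$$

**Theorem III.1.** The following statements hold for (7).

1. The exponent $p$ is admissible for every $\kappa<1$. For $\kappa\ge1$, the linear system given by $(A_0,B)$ is not asymptotically stable for any delay.
2. If $q\in[1,\infty)$ is admissible, then
$$\kappa\le160\,\varepsilon^{|1/p-1/q|}.$$
If a homogeneous Razumikhin function exists, then $\kappa\le160\,\varepsilon^{1/p}$.
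3. There is $c_p>0$, depending only on $p$, such that $q\in[1,\infty)$ is admissible whenever $\kappa\le c_p\,\varepsilon^{|1/p-1/q|}$.

*Proof.* See Appendix A. ∎

The second variational state acts as a reservoir. It is filled and emptied quickly when $g=1$, and slowly when $g=0$. Up to constant factors, it can therefore turn a pulse of length $1$ and height $1$ into a pulse of length $1/\varepsilon$ and height $\varepsilon^{1/p}$, and conversely. Only the $L_p$ norm assigns the same size to both pulses.

### B. General Quadratic Functionals

The functional behind the LMIs of [1] depends on the delay and contains derivatives. For long delays, neither feature helps.

**Theorem III.2.** Let $160\,\varepsilon^{|1/p-1/2|}<\kappa<1$ and $r\ge2\pi/\sqrt\varepsilon$. For every continuous quadratic form $V$ on $W$, there are smooth initial data $(\phi,\delta\phi)$ for (7) and its variational system such that $\delta\phi(0)\ne0$ and
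$$\lim_{h\to0^+}\frac{V(\delta x_h)-V(\delta\phi)}{h}\ge0 .$$

*Proof.* See Appendix B. ∎

In this range of parameters, the inequalities of [1, Prop. IV.1] with zero feedback gains are thus infeasible. So is any refinement based on a strictly decreasing quadratic form on $W$. Nevertheless, (7) is uniformly incrementally exponentially stable for every delay, by Theorem III.1 and Theorem IV.2 below.

## IV. Converse Analysis

### A. Reordering Delays

We now leave the exponent free. The integral in a separable functional ignores the order of the past values, which suggests the following notion.

**Definition IV.1.** A *reordering delay* is a piecewise constant function $\tau$, bounded and bounded away from zero, such that $t\mapsto t-\tau(t)$ is injective.

The set $\mathcal P$ is *robustly stable under reordering* if there is $\beta>0$ with the following property. For every reordering delay and all measurable coefficients $(A(t),B(t))$ within distance $\beta$ of $\mathcal P$, every solution of (2) tends to zero. ◁

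Distances between pairs are measured in the norm $\max\{\|A\|,\|B\|\}$. A reordering delay models a channel that may deliver pieces of the signal out of order, but never delivers a piece twice. Constant delays are included. The definition mentions no exponent and requires no uniform rate of convergence.

**Theorem IV.2.** The following statements are equivalent.

1. Some $p\in[1,\infty)$ is admissible for $\mathcal P$.
2. $\mathcal P$ is robustly stable under reordering.

If they hold, then (1) is uniformly incrementally exponentially stable for every reordering delay, with constants that depend only on $\mathcal P$ and $r$.

*Proof.* See Appendix C. ∎

Together with Theorem III.1, this determines how far the range $p\ge1$ can be reduced.

**Corollary IV.3.** Every nonempty open interval $I\subset(1,\infty)$ contains all admissible exponents of some system (7) that has at least one. Moreover, a set $E\subset[1,\infty)$ contains an admissible exponent for every $\mathcal P$ that is robustly stable under reordering if and only if $E$ is dense in $[1,\infty)$.

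*Proof.* Take $p\in I$ and $\kappa=1/2$. Since $|1/p-1/q|$ is bounded away from zero for $q\notin I$, Theorem III.1 gives the first claim for small $\varepsilon$. Hence $E$ must be dense.

For sufficiency, we show that if $p$ is admissible, then so is $p\alpha$ for all $\alpha>1$ close to one. Start from (4), and replace $v,w$ by $v^\alpha,w^\alpha$. By homogeneity, it suffices to find a negative upper bound for the new left-hand side on the set $|\xi|+|\zeta|=1$.

On this set, $D^+v$ is bounded and $w^\alpha\to w$ uniformly. Also $D^+v^\alpha=\theta D^+v$, where $\theta=\alpha v(\xi)^{\alpha-1}\in[0,1+o(1)]$. Near $\xi=0$, the expression $\theta D^+v+w(\xi)-w(\zeta)$ has a negative upper bound for $\theta=0$ and for $\theta=1$, hence for all $\theta$ in between. Away from $\xi=0$, we have $\theta\to1$ uniformly. ∎

### B. Linear Systems

The phenomenon of Section III cannot be seen on linear time-invariant systems.

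**Proposition IV.4.** Let $\mathcal P=\{(A,B)\}$. The statements of Theorem IV.2 hold if and only if there are $P,S\succ0$ with
$$\begin{bmatrix}A^\top P+PA+S&PB\\B^\top P&-S\end{bmatrix}\prec0 . \tag{8}$$

*Proof.* Inequality (8) makes $p=2$ admissible. Conversely, let (3) hold with $v$ convex, and suppose that (8) has no symmetric solution $P,S$. By separation, some nonzero $\Sigma\succeq0$ is orthogonal to all matrices of the form in (8).

Let $(\xi,\zeta)$ be centered Gaussian with covariance $\Sigma$, and put $d=A\xi+B\zeta$. Orthogonality says that $\xi$ and $\zeta$ have the same nonzero covariance, and that $\mathbb E[\xi d^\top+d\xi^\top]=0$. Thus $\xi+hd$ has the law of $\xi+hd'$, where $d'$ is a copy of $d$ independent of $\xi$.

Jensen's inequality gives $\mathbb Ev(\xi+hd)\ge\mathbb Ev(\xi)$, so $\mathbb ED^+v(\xi;d)\ge0$ by dominated convergence. Since $\mathbb Ew(\xi)=\mathbb Ew(\zeta)$, this contradicts (3).

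Hence (8) has a symmetric solution, and clearly $S\succ0$. Setting $\zeta=0$ in (3) shows that $A$ is Hurwitz, so $P\succ0$. ∎

## V. Example

Take $p=4$, $\varepsilon=10^{-4}$ and $\kappa=0.9$ in (7):
$$\begin{aligned}\dot x_1&=-2x_1+0.1\,x_2+\tanh(x_2-x_1)+0.9\,x_1(t-r),\\ \dot x_2&=10^{-3}x_1-10^{-4}x_2+\tanh(x_1-x_2).\end{aligned}$$
By Appendix A, contraction for every delay is certified by
$$V_D(\delta\phi)=\delta\phi_1(0)^4+\delta\phi_2(0)^4+0.9\int_{-r}^0\delta\phi_1(\theta)^4\,d\theta .$$

The constant $160$ is not optimized, and Theorem III.2 does not cover these parameters. Its proof, however, only needs a frequency at which the number $G$ in (11) has real part below $-1$. For $r=250\pi$ and $\omega=0.006$, we find
$$G=\frac{1.8991-0.888\,i}{0.005464+0.0119106\,i},\qquad \operatorname{Re}G<-1.16 .$$
At this delay, therefore, no continuous quadratic form on $W$ is a differential Lyapunov–Krasovskii functional.

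## VI. Conclusion

For separable functionals, fixing the exponent can cost an unbounded factor in the certified gain, already for planar systems with one nonlinearity. When the exponent is free, these functionals certify exactly the robust stability of the relaxed variational system under reordering delays. The lower bounds do not cover functionals that depend on the trajectory, and the converse concerns the set $\mathcal P$ rather than an individual nonlinear system. These two extensions, and the computation of an admissible exponent, are left open.

## Appendix

### A. Proof of Theorem III.1

**Item 1.** Put
$$N(\xi)=(|\xi_1|^p+|\xi_2|^p)^{1/p},\qquad X=|\xi_1|,\qquad Y=\varepsilon^{1/p}|\xi_2|,\qquad Z=|\zeta_1|.$$
The terms containing $g$ contribute a nonpositive amount to the derivative of $N^p$, because $s\mapsto|s|^{p-1}\operatorname{sgn}s$ is increasing. The other terms give
$$\begin{aligned}\tfrac1pD^+N^p(\xi;A_g\xi+B\zeta)&\le-2X^p+X^{p-1}Y+Y^{p-1}X-Y^p+\kappa X^{p-1}Z\\&=-X^p-(X^{p-1}-Y^{p-1})(X-Y)+\kappa X^{p-1}Z.\end{aligned} \tag{9}$$
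Take $v=N^p$ and $w(\xi)=\kappa|\xi_1|^p$. Since $pX^{p-1}Z\le(p-1)X^p+Z^p$, the left-hand side of (3) is at most
$$-p(1-\kappa)X^p-p(X^{p-1}-Y^{p-1})(X-Y).$$
For $\kappa<1$, this is negative definite and homogeneous of degree $p$ in $\xi$.

For $\kappa\ge1$, the characteristic function $(s+2-\kappa e^{-sr})(s+\varepsilon)-\varepsilon$ of $(A_0,B)$ is nonpositive at $s=0$. It therefore has a real root $s\ge0$.

**Item 2.** Let (4) hold with exponent $q$. The case $q=p$ follows from item 1, since (4) implies asymptotic stability of $(A_0,B)$.

Let $\bar\zeta$ minimize $w$ on the line $\zeta_1=1$. Apply the input $\zeta=u(t)\bar\zeta$, with $u\ge0$, to $\dot\xi=A_{g(t)}\xi+B\zeta$ with $\xi(0)=0$. The off-diagonal entries of $A_g$ are nonnegative, so both components of $\xi$ stay nonnegative. Thus $w(\xi)\ge w(\bar\zeta)\xi_1^q$, and integrating (4) yields
$$\|\xi_1\|_{L_q}\le\|u\|_{L_q}. \tag{10}$$

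*Case $q<p$.* Take $g=u=1$ on $[0,1)$ and $g=u=0$ afterwards. On $[0,1]$ we have $\dot\xi_1\ge-3\xi_1+\kappa$ and $\dot\xi_2\ge-2\xi_2+\xi_1$. Hence
$$\xi_2(1)\ge\kappa\bigl(\tfrac16-\tfrac12e^{-2}+\tfrac13e^{-3}\bigr)\ge\kappa/9 .$$
Afterwards $\dot\xi_2\ge-\varepsilon\xi_2$, so $\xi_2\ge\kappa e^{-2}/9$ on $[1,2+1/\varepsilon]$. From $\dot\xi_1=-2\xi_1+\varepsilon^{1/p}\xi_2$, we obtain
$$\xi_1\ge\frac{1-e^{-2}}2\cdot\frac{\kappa e^{-2}}9\,\varepsilon^{1/p}\ge\frac{\kappa\,\varepsilon^{1/p}}{160}\qquad\text{on }[2,2+1/\varepsilon].$$
Now (10) gives $\kappa\,\varepsilon^{1/p-1/q}\le160$.

*Case $q>p$.* Take $g=0$, $u=1$ on $[0,1/\varepsilon)$, and $g=1$, $u=0$ afterwards. On the first interval,
$$\xi_1(t)\ge\tfrac\kappa2(1-e^{-2t})\ge\tfrac\kappa2(1-e^{-2\varepsilon t}).$$
Consequently,
$$\xi_2(1/\varepsilon)=\varepsilon^{1-1/p}\int_0^{1/\varepsilon}e^{\varepsilon t-1}\xi_1(t)\,dt\ge\tfrac\kappa2(1-e^{-1})^2\varepsilon^{-1/p}\ge\tfrac\kappa6\,\varepsilon^{-1/p}.$$
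Afterwards $\dot\xi_2\ge-2\xi_2$ and $\dot\xi_1\ge-3\xi_1+\xi_2$. Hence, for $0.1\le t\le1.1$,
$$\xi_1(1/\varepsilon+t)\ge(e^{-2t}-e^{-3t})\,\xi_2(1/\varepsilon)\ge0.07\,\xi_2(1/\varepsilon).$$
Now (10) gives $\kappa\,\varepsilon^{-1/p}\le160\,\varepsilon^{-1/q}$.

The bound for Razumikhin functions follows from Lemma II.3 by letting $q\to\infty$.

**Item 3.** Put $s=|1/p-1/q|$, and define
$$Q(\xi)=N(\xi)^{q-p}|\xi_1|^p+\varepsilon N(\xi)^q,\qquad Q(0)=0.$$
This function is continuous and homogeneous of degree $q$, and $Q/2\le N^q\le Q/\varepsilon$. By compactness, there is $c>0$, depending only on $p$, such that
$$X^p+(X^{p-1}-Y^{p-1})(X-Y)\ge2c(2X^p+Y^p)\ge2c(X^p+\varepsilon N^p).$$
For nonzero $\xi$ and $\zeta$, the definition of $Q$ gives
$$N(\xi)^{q-p}X^{p-1}\le Q(\xi)^{1-\frac1p}\bigl(N(\xi)^q\bigr)^{\frac1p-\frac1q},\qquad Z\le Q(\zeta)^{\frac1p}\bigl(N(\zeta)^q\bigr)^{\frac1q-\frac1p}.$$
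The product of the right-hand sides is at most
$$(2/\varepsilon)^sQ(\xi)^{1-1/q}Q(\zeta)^{1/q}\le2\varepsilon^{-s}\bigl(Q(\xi)+Q(\zeta)\bigr).$$
Let $\kappa\le c\,\varepsilon^s/4$ and $v=N^q/q$. Multiplying (9) by $N(\xi)^{q-p}$, we obtain
$$D^+v(\xi;A_g\xi+B\zeta)\le-\tfrac32cQ(\xi)+\tfrac12cQ(\zeta)$$
for $\xi\ne0$ and all $\zeta$. At $\xi=0$, the left-hand side is zero if $q>1$, and equals $\kappa Z\le\kappa\varepsilon^{-s}Q(\zeta)$ if $q=1$. Thus (3) holds with exponent $q$ and $w=cQ/2$. ∎

### B. Proof of Theorem III.2

The argument is a direct version of the classical proof that the circle criterion is necessary for quadratic stability. Write the variational system as
$$\dot\xi=A_0\xi+B\xi(t-r)+\begin{bmatrix}1\\-1\end{bmatrix}u,\qquad y=\xi_1-\xi_2,$$
closed by $u=-gy$. Put $a=\varepsilon^{1/p}$, $b=\varepsilon^{1-1/p}$ and $H=i\omega+2-\kappa e^{-i\omega r}$. The frequency response from $u$ to $y$ is
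$$G=\frac{H+i\omega+\varepsilon-a-b}{H(i\omega+\varepsilon)-\varepsilon}. \tag{11}$$
The denominator is nonzero because $|H|>1$.

**Step 1: $\operatorname{Re}G<-1$ for some $\omega>0$.** Let $\nu=\sqrt\varepsilon$. Since (11) is symmetric in $a$ and $b$, we may assume in this step that $b\le\nu\le a\le1$. The hypothesis then reads $\kappa a>160\nu$, and in particular $\nu<a/160$.

Since $r\nu\ge2\pi$, there is $\omega\in[\nu,2\nu]$ with $e^{-i\omega r}=i$. Using $ab=\varepsilon$, we can write
$$G=\frac{1-\chi}{\mu},\qquad\chi=\frac{a-\varepsilon-i\omega}{H-b},\qquad\mu=i\omega+\varepsilon-b\chi .$$
For $\chi_0=a/(2-i\kappa)$, we have $|\chi_0|\le a/2$ and $\operatorname{Im}\chi_0\ge a\kappa/5>32\nu$. Moreover,
$$|\chi-\chi_0|=\frac{|\varepsilon+i\omega+\chi_0(i\omega-b)|}{|H-b|}\le\frac{3\nu+1.5\nu}{1.5}=3\nu .$$
Hence $\operatorname{Im}\chi\ge29\nu$ and $|\chi|\le a$. It follows that $|\mu-i\omega|\le2\varepsilon$ and $|\mu|^2\le9\varepsilon$. Therefore
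$$|\mu|^2\operatorname{Re}G=\operatorname{Re}\bigl[\bar\mu(1-\chi)\bigr]\le-\omega\operatorname{Im}\chi+4\varepsilon\le-25\varepsilon<-|\mu|^2 .$$

**Step 2: choice of the initial data.** Let $\operatorname{Re}G<-1$, and let $\xi$ be the sinusoidal response to $u=\cos\omega t$. Each of $V(\xi_t)$ and $-u(u+y)$ is a constant plus a sinusoid of frequency $2\omega$.

The first function has nonnegative derivative on at least half of each period. The second has mean $-(1+\operatorname{Re}G)/2>0$, so it is positive on more than half of each period. After a shift of time, both properties hold at $t=0$. Then $y(0)\ne0$ and $g:=-u(0)/y(0)\in(0,1)$.

Choose a constant $\phi$ with $\tanh'(\phi_1-\phi_2)=g$, and let $\delta\phi$ be the restriction of $\xi$ to $[-r,0]$. The variational solution $\delta x$ has the same right derivative at zero as $\xi$. Both derivatives are Lipschitz on a right neighborhood of zero, so $\|\delta x_h-\xi_h\|_W=O(h^{3/2})$. Thus $V(\delta x_t)$ and $V(\xi_t)$ have the same right derivative at zero, which is nonnegative. ∎

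### C. Proof of Theorem IV.2

**(Admissible exponent ⇒ Robust stability)** By homogeneity,
$$|D^+v(\xi;d)-D^+v(\xi;d')|\le C|\xi|^{p-1}|d-d'|.$$
Hence, for small $\beta$, inequality (4) holds within distance $\beta$ of $\mathcal P$ with right-hand side $-\frac k4|\xi|^p$.

For a reordering delay bounded by $r$, the map $t\mapsto t-\tau(t)$ is an injective piecewise translation. Therefore
$$\int_s^tw\bigl(\xi(\theta-\tau(\theta))\bigr)\,d\theta\le\int_{s-r}^tw(\xi(\theta))\,d\theta .$$
Integrating along (2) gives
$$v(\xi(t))+\frac k4\int_s^t|\xi|^p\,d\theta\le V_D(\xi_s),\qquad t\ge s. \tag{12}$$

Put $F(s)=\int_s^\infty V_D(\xi_t)\,dt$. By (12),
$$F(s)\le\int_s^\infty v(\xi)\,dt+r\int_{s-r}^\infty w(\xi)\,dt\le C_rV_D(\xi_s)=-C_rF'(s).$$
So $F$ decays exponentially. Inequality (12) also gives $v(\xi(t+1))\le F(t)$, and it bounds $\xi$ on the first unit interval. This proves uniform exponential stability of (2). Applying it to differences of solutions of (1) proves the last assertion of the theorem.

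**(Robust stability ⇒ Admissible exponent)** Let $\beta$ be as in Definition IV.1, and let $b=\max_{\mathcal P}\|B\|$. Choose $0<\eta<1/3$ with
$$\frac{(1+3b)\eta}{1-3\eta}\le\beta .$$

Fix $(A_*,B_*)\in\mathcal P$. The matrix $A_*$ is Hurwitz. Indeed, otherwise $A_*+\beta I$ has an eigenvalue with positive real part. By Rouché's theorem, $\det(sI-A_*-\beta I-B_*e^{-sr})$ then has a zero with positive real part for large $r$, contrary to the assumption.

Below, a *step function* is right-continuous and has finitely many jumps, all at rational times. An *experiment* is a solution of
$$\dot\xi=A(t)\xi+(B(t)+\Delta(t))\zeta(t),\qquad\xi(0)=0, \tag{13}$$
on an interval $[0,T]$ of rational length. Here $(A,B)\in\mathcal P$ and $\|\Delta\|\le\eta$ are measurable, and the input $\zeta$ is a step function. Any measurable $u$ with $|u|\le\eta|\zeta|$ can be written as $\Delta\zeta$.

A *readout* of an experiment is a step function $y$ such that $|\xi-y|\le\eta|y|$ wherever $y\ne0$. Experiments and their readouts can be multiplied by real numbers.

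We look for an even function $w:\mathbb R^n\to[0,\infty)$ with $w(0)=0$ such that
$$\int_0^Tw(y)\,dt\le\int_0^Tw(\zeta)\,dt \tag{14}$$
for all experiments and readouts. No regularity is required at first. Each instance of (14) is a linear inequality, with rational coefficients, in finitely many values of $w$. We call an inequality *derivable* if it follows from finitely many instances, together with evenness, nonnegativity and $w(0)=0$.

**Step 1: producing small vectors.** Put $c=\eta/(1+\|A_*\|)$. Choose a rational $t_*>0$ with $\|e^{A_*t}-I\|\le\eta/2$ on $[0,t_*]$. We claim that, for rational $\mu\in(0,1]$ and vectors $a,z$,
$$t_*\,w(a)\le\mu\,w(z)\quad\text{is derivable if }|a|\le c\mu|z|. \tag{15}$$

We may assume $a\ne0$. Use the pair $(A_*,B_*)$. On $[0,\mu)$, let $\zeta$ alternate between $z$ and $-z$ on equal subintervals, and take $\Delta\zeta=(a-tA_*a)/\mu$. This term has norm at most $\eta|z|$, and the response to it is $ta/\mu$. The response to $B_*\zeta$ tends to zero uniformly as the alternation gets faster.

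Continue with zero input for a time $t_*$. For fast alternation, the function equal to $a$ on this last interval, and to zero before, is a readout. This proves (15).

**Step 2: producing large vectors.** Let $K_0$ be the closed unit ball. Let $K_{j+1}$ consist of $K_j$ and the final states of all experiments whose inputs take values in $K_j$. Put $K=\bigcup_jK_j$.

Suppose first that $K$ is bounded. Let $R\subset K$ be the set of final states of experiments with inputs in $K$, and let $\bar R$ be its closed convex hull. For $(A,B)\in\mathcal P$ and rational $t>0$, consider the linear map
$$(\xi,\zeta,u)\mapsto e^{At}\xi+\int_0^te^{As}\,ds\,(B\zeta+u).$$
Since experiments can be prolonged, it sends $R\times\{\zeta\in K:|\zeta|\ge1\}\times\{|u|\le\eta\}$ into $R$. The convex hull of the second factor contains $K$. Hence the map sends $\bar R\times\bar R\times\{|u|\le\eta\}$ into $\bar R$, for all $t\ge0$.

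Taking $\xi=\zeta=0$ shows that the symmetric set $\bar R$ is a neighborhood of zero. It is therefore the unit ball of a norm $N$, and
$$D^+N(\xi;A\xi+B\zeta+u)\le0\qquad\text{if }N(\xi)=1,\ N(\zeta)\le1,\ |u|\le\eta .$$
Taking $u=c'(\xi+B\zeta)$ with a small $c'>0$ gives
$$D^+N\bigl(\xi;A\xi+(1+c')B\zeta\bigr)\le-c'.$$
This is (5) with $\rho=1+c'$, and Lemma II.3 finishes the proof in this case.

From now on, $K$ is unbounded. We claim that there is a constant $C$ such that
$$w(a)\le Cw(z)\quad\text{is derivable if }|a|\le2|z|. \tag{16}$$

Choose $\bar\xi\in K$ with $|\bar\xi|\ge2/c^2$. A nonzero final state is the value of a readout on a short final interval. By induction on $j$, there are thus $a_1,\dots,a_l\in K_0$ and $C_0$ such that
$$w(s\bar\xi)\le C_0\sum_iw(sa_i)$$
is derivable for every $s>0$. Take $s=c|z|$. Then $|sa_i|\le c|z|$ and $|a|\le c|s\bar\xi|$. Applying (15) with $\mu=1$ to these pairs proves (16) with $C=lC_0/t_*^2$.

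**Step 3: any finitely many instances of (14) have a solution with $w(\mathbf e_1)=1$.** Suppose not. By Farkas' lemma over the rationals, we can list these experiments, with nonnegative integer multiplicities, so that:

- for every $a\ne0$, the total time with $y=\pm a$ is at least the total time with $\zeta=\pm a$;
- for $a=\mathbf e_1$, this inequality is strict.

From this list, we construct a nonzero periodic solution of (2).

*Concatenation.* Place the experiments one after another. Follow each by a pause of integer length $L$, in which the coefficients are $(A_*,B_*)$ and $\Delta$, $\zeta$, $y$ vanish. Let $T$ be the total length. Extend $A,B,\Delta$ with period $T$, and extend $\zeta,y$ antiperiodically, that is, $\zeta(t+T)=-\zeta(t)$ and $y(t+T)=-y(t)$.

Since $e^{A_*L}\to0$, the monodromy matrix of $A(\cdot)$ has norm less than one for large $L$. The differential equation in (13) then has a unique antiperiodic solution $\xi^0$. Its value at the start of each experiment tends to zero as $L\to\infty$. Since $y$ takes finitely many values, we can fix $L$ so that $|\xi^0-y|\le2\eta|y|$ wherever $y\ne0$.

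*The delay.* Cut $[0,T)$ into half-open cells of equal length $h$ on which $\zeta$ and $y$ are constant. Call a cell *active* if $\zeta\ne0$ on it, and *idle* otherwise. By the first property of the list, there is a permutation $I\mapsto J(I)$ of the cells such that $y|_{J(I)}=\pm\zeta|_I$ for every active $I$.

Let $\sigma_1$ and $\sigma_2$ translate each cell $I$ onto $J(I)-T$ and $J(I)-2T$, respectively. Define $\sigma$ on $[0,T)$ as follows.

- On an active cell, let $\sigma$ be the one of $\sigma_1,\sigma_2$ for which $y\circ\sigma=\zeta$.
- Cut each idle cell into $2m$ equal parts, and use $\sigma_1$ and $\sigma_2$ alternately.

Extend by $\sigma(t+T)=\sigma(t)+T$. Modulo $T$, the map $\sigma$ is a bijection, so $\sigma$ is injective. Hence $\tau(t)=t-\sigma(t)\in[h,3T]$ is a reordering delay.

*Idle cells.* For a continuous antiperiodic function $\xi$, let $\mathcal L_m\xi$ be the antiperiodic solution $\psi$ of
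$$\dot\psi=A\psi+\mathbf 1_{\rm idle}\,B\,(\xi\circ\sigma).$$
The operators $\mathcal L_m$ map the unit ball of the supremum norm into one bounded equi-Lipschitz set, which is relatively compact.

Since $\xi\circ\sigma_1=-\xi\circ\sigma_2$, the forcing term is a fixed bounded function times a sign that alternates ever faster. So $\mathcal L_m\xi\to0$ for each $\xi$, pointwise and hence uniformly. The operators are uniformly bounded, so this convergence is uniform on compact sets of functions. Therefore $\|\mathcal L_m^2\|\to0$.

For large $m$, the equation $\xi=\xi^0+\mathcal L_m\xi$ thus has the solution
$$\xi=(I-\mathcal L_m^2)^{-1}(\xi^0+\mathcal L_m\xi^0),$$
which tends to $\xi^0$ as $m\to\infty$. Fix $m$ so that $|\xi-y|\le3\eta|y|$ wherever $y\ne0$. Then $\xi\not\equiv0$, because $y\not\equiv0$ by the second property of the list.

*Closing the loop.* Put $z=\xi\circ\sigma$. On idle cells, $\dot\xi=A\xi+Bz$. On active cells, $\dot\xi=A\xi+(B+\Delta)\zeta$ and $|z-\zeta|\le3\eta|\zeta|$. Hence, on these cells,
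$$|\dot\xi-A\xi-Bz|\le(1+3b)\eta|\zeta|\le\beta|z|.$$
A rank-one change of $B(t)$, of norm at most $\beta$, makes $\xi$ a solution of (2). This solution is nonzero and periodic, which contradicts robust stability.

**Step 4: a convex solution of all instances.** By (16), for each $a$ there is $C_a=C_{-a}$ such that $w(a)\le C_aw(\mathbf e_1)$ is derivable.

Given finitely many instances of (14), add those that imply these bounds at $\pm\mathbf e_1$ and at the points occurring in the given instances. Solve the enlarged system by Step 3, and then set $w=0$ except at these points and their negatives. This yields a solution of the given instances in the compact product $\prod_a[0,C_a]$.

By Tychonoff's theorem, some $w$ with $w(\mathbf e_1)=1$ satisfies all instances of (14). By (16), it is locally bounded and positive away from zero. It also satisfies the inequality in (15) for all real $\mu\in(0,1]$, by rational approximation from above.

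Let $\mathcal W$ be the cone of even convex functions $\omega\ge0$ with $\omega(0)=0$ such that
$$\omega(a)\le C\omega(z)\ \text{ if }|a|\le2|z|,\qquad\int_0^T\omega(\xi)\,dt\le\int_0^T\omega(\zeta)\,dt\ \text{ in every experiment}. \tag{17}$$
We show that $\check w$ is a nonzero element of $\mathcal W$.

*It is nonzero.* In a convex combination $\mathbf e_1=\sum_{j=1}^{n+1}\mu_jz_j$, some term has $\mu_j|z_j|\ge1/(n+1)$. By (15),
$$\check w(\mathbf e_1)\ge t_*\,w\bigl(c\,\mathbf e_1/(n+1)\bigr)>0 .$$

*First condition in (17).* For every matrix $M$ with $\|M\|\le2$, the function $\check w(M\,\cdot)/C$ is a convex minorant of $w$. It is therefore at most $\check w$.

*Second condition in (17).* The state of an experiment is a uniform limit of readouts: take fine step approximations, and set them to zero where they are small. Since $\check w$ is continuous and $\check w\le w$, inequality (14) gives
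$$\int\check w(\xi)\,dt\le\int w(\zeta)\,dt .$$

Now choose a nearly optimal convex decomposition of each value of $\zeta$, and take products of the weights. This writes $\zeta$ as a convex combination $\sum_j\mu_j\zeta_j$ of step functions, with $\sum_j\mu_j\int w(\zeta_j)\,dt$ arbitrarily close to $\int\check w(\zeta)\,dt$. Let $\xi_j$ be the responses to $\zeta_j$ with the same $A,B,\Delta$. Then $\xi=\sum_j\mu_j\xi_j$, so
$$\int\check w(\xi)\,dt\le\sum_j\mu_j\int\check w(\xi_j)\,dt\le\sum_j\mu_j\int w(\zeta_j)\,dt .$$
The second condition follows.

**Step 5: the exponent.** The set $\{\omega\in\mathcal W:\omega(\mathbf e_1)=1\}$ is nonempty and convex. Its elements are convex and locally uniformly bounded, so it is compact for locally uniform convergence. Since experiments can be scaled, the continuous map
$$\omega\mapsto\omega(2\,\cdot)/\omega(2\mathbf e_1)$$
sends this set into itself.

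By the Schauder–Tychonoff theorem, the map has a fixed point. Thus $\omega(2\,\cdot)=2^p\omega$ for some real $p$, and $p\ge1$ by convexity. The function
$$\bar w(\xi)=\int_1^2s^{-p}\,\omega(s\xi)\,\frac{ds}s$$
belongs to $\mathcal W$ and is positive definite. It is homogeneous of degree $p$, because $s^{-p}\omega(s\xi)$ is unchanged when $s$ is doubled.

**Step 6: the function $v$.** Choose $\lambda>1$ with $(\lambda-1)b\le\eta$. Following the available-storage construction of [20], define
$$v(a)=\sup\int_0^T\bigl(\bar w(\xi)-\lambda^{-p}\bar w(\zeta)\bigr)\,dt .$$
The supremum is over rational $T$ and solutions of $\dot\xi=A(t)\xi+B(t)\zeta$ with $\xi(0)=a$, coefficients in $\mathcal P$ and step inputs. The function $v$ is homogeneous of degree $p$. Using $A_*$ and zero input shows that $v(a)\ge k_1|a|^p$ for some $k_1>0$.

For the upper bound, let $a\ne0$. Use the first part of the experiment in Step 1, with $\mu=1$ and $z=2a/c$. Make the alternation so fast that the response $d$ to $B_*\zeta$ at time one has $|d|\le|a|$. Aiming at $a-d$, we then reach $a$ exactly.

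Any trajectory in the supremum can be appended to this experiment, with input $\zeta/\lambda$ and $\Delta=(\lambda-1)B$. By (17),
$$v(a)\le\bar w(2a/c)\le k_2|a|^p .$$
For $a=0$, the same bound follows from (17) without the initial part.

Finally, concatenating trajectories gives, for rational $T$,
$$v(\xi(T))+\int_0^T\bar w(\xi)\,dt\le v(\xi(0))+\lambda^{-p}\int_0^T\bar w(\zeta)\,dt .$$
Since $(1-\lambda^{-p})\bar w$ is positive definite, the pair $(v,\lambda^{-p}\bar w)$ satisfies (6) for some $k>0$. By Lemma II.4, the exponent $p$ is admissible. ∎
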